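# The limit of convex gradient-based models in compressive imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In his thesis, Barbier observed that two carefully tuned reconstruction methods, both built on differences between neighboring pixels, reach almost the same error. He suggested that gradient-based models face a limit. We locate this limit for convex models.

A periodic $n\times n$ image, piecewise $C^2$ with $C^2$ edges, is observed through $M$ Gaussian measurements, at low noise and high resolution $n\ge M^2$. It is reconstructed by minimizing an energy whose density is a convex function of finitely many local differences, with sublevel sets of bounded aspect ratio. We prove that one fixed image forces a mean square error of order at least $M^{-6/5}$ for every such model, however it is tuned. Penalizing the area of the graph of the image attains this rate on the whole image class, up to a factor $(\log n)^{12/5}$. Two standard subfamilies fall short of it: the worst-case error is at least of order $M^{-8/7}$ for total variations, and $M^{-1}$ for pair interactions.

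**Keywords:** compressed sensing, compressive imaging, total variation, gradient-based priors, convex optimization, lower bounds.

## 1 Introduction

In sec. 8.1 of [1], Barbier reconstructs natural images by approximate message-passing, with a Gauss-Bernoulli prior on the differences between neighboring pixels. He compares it with the total variation (TV) solver TV-AL3 [2]. Once all parameters are optimized, the two methods are nearly indistinguishable. Enforcing positivity does not help, and using eight neighbors instead of four is harmful. He infers that gradient-based models may have reached a limit, and asks where it comes from.

We study this question for convex energies. The difficulty is that the whole penalty function may be tuned to the image, the resolution and the number of measurements. It may have kinks and may grow arbitrarily fast. We show that a limit exists nevertheless, and we compute its exponent.

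### 1.1 Related works

TV regularization is due to Rudin, Osher and Fatemi [3]. Needell and Ward [4] proved its stability in compressed sensing, and [5, 6] treat Fourier and Walsh sampling. These guarantees are expressed through the sparsity of the gradient. For an image with an edge and $n\gg M$, they give a mean square error $M^{-1}$ up to logarithms. We know of no better published guarantee for a gradient penalty in our setting. For comparison, $M$ curvelets approximate the same images with squared error $O(M^{-2}\log^3M)$ [7].

In denoising, Hütter and Rigollet [8] bound the risk of TV through the spectrum of the grid Laplacian. Our Lemma 6 is an anisotropic version of their computation. Chatterjee and Goswami [9] show that anisotropic TV adapts to axis-parallel rectangles, and report numerically that it does not adapt to a diagonal edge. Case iii) of our Theorem 1 proves a failure of this kind for convex pair interactions in general.

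The closest lower bound over a whole class of penalties is that of Celentano and Montanari [10]. It concerns permutation-invariant convex penalties, so spatial structure plays no role in it.

The area penalty is classical [11]. Our analysis of it uses Bregman distances and calibrating vector fields, ideas taken from [12, 13].

### 1.2 Main contributions of the present study

All results concern Gaussian measurements, low noise, $n\ge M^2$, and the convex models defined in sec. 2.2.

- No such model has error smaller than order $M^{-6/5}$ on a shaded disk.
- The area penalty has error $O((\log^2 n/M)^{6/5})$ on every piecewise $C^2$ image with $C^2$ edges. The optimal exponent is thus exactly $6/5$ when $n$ is polynomial in $M$.
- The worst-case exponent is at most $8/7$ for total variations, so TV is not at the limit. It is at most $1$ for pair interactions with any fixed number of neighbors.

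The results are stated in sec. 2 and explained informally in sec. 3. The proofs are in sec. 4 and sec. 5.

## 2 Problem setting and results

### 2.1 Images and measurements

Let $\mathbb T=[-\frac12,\frac12)^2$ with periodic boundary conditions, cut into $N=n^2$ square pixels. An image $\mathbf x\in\mathbb R^N$ is identified with a function constant on pixels, and $P$ denotes averaging over each pixel. The norms $\|\cdot\|_1,\|\cdot\|_2$ and the product $\langle\cdot,\cdot\rangle$ are those of functions on $\mathbb T$, while $|\cdot|$ is the Euclidean norm. Thus $MSE=\|\hat{\mathbf x}-\mathbf s\|_2^2$.

The *cartoon class* $\mathcal C(A)$ consists of the functions $f=f_0+f_1\mathbb I_\Omega$ such that:

- $f_0$ and $f_1$ have $C^2(\mathbb T)$ norm at most $A$;
- $\partial\Omega$ is a finite union of closed $C^2$ curves of total length at most $A$;
- the signed distance $d_\Omega$ to $\partial\Omega$, positive inside, is $C^2$ with Hessian bounded by $A$ on $\{|d_\Omega|\le1/A\}$.

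Fix a smooth probability density $\eta$ supported in the unit disk, and put $\eta_h:=h^{-2}\eta(\cdot/h)$. The layer $\{|d_\Omega|\le t\}$ has area $O(t)$, so
$$\|Pf-f\|_2^2\le C/n,\qquad \|\eta_h*f-f\|_2^2\le Ch, \tag{1}$$
with $C$ depending only on $A$.

The signal is $\mathbf s:=Pf$, and we observe
$$\mathbf y=\mathbf F\mathbf s+\boldsymbol\xi\in\mathbb R^M,\qquad F_{\mu i}\ \text{i.i.d. }\mathcal N(0,1/N),\qquad |\boldsymbol\xi|^2\le M\Delta .$$
The noise is otherwise arbitrary, and $\Delta=0$ is allowed.

### 2.2 Convex gradient-based models

Fix a finite stencil $\Lambda\subset\mathbb Z^2\setminus\{0\}$ containing $e_1$ and $e_2$. Put $D_au(q):=n\,(u(q+a/n)-u(q))$ and $Du:=(D_au)_{a\in\Lambda}$. A *model* is an energy
$$E(u):=\int_{\mathbb T}\Phi(Du),$$
where $\Phi:\mathbb R^\Lambda\to[0,\infty)$ is convex, vanishes only at $0$, and satisfies, for a constant $\kappa\ge1$,
$$|g'|\le|g|/\kappa\ \Longrightarrow\ \Phi(g')\le\Phi(g). \tag{2}$$

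Condition (2) bounds the aspect ratio of the sublevel sets. It holds with $\kappa=|\Lambda|$ whenever $\Phi$ is invariant under permutations and sign changes of its arguments. Indeed, $|g'|\le |g|/|\Lambda|$ gives $\sum_a|g'_a|\le\max_a|g_a|$, so $g'$ lies in the convex hull of the orbit of $g$. This covers $\Phi(g)=V(|g|)$ and $\Phi(g)=\sum_aV(g_a)$ for every even convex $V\ge0$ vanishing only at $0$.

A model is a *total variation* if $\Phi(tg)=t\Phi(g)$ for $t\ge0$. It is *pairwise* if $\Phi(g)=\sum_a\Phi_a(g_a)$. The estimators are
$$\hat{\mathbf x}\in\operatorname*{argmin}_{\mathbf x}\Big\{\tfrac1M|\mathbf y-\mathbf F\mathbf x|^2+\lambda E(\mathbf x)\Big\}
\quad\text{or}\quad
\hat{\mathbf x}\in\operatorname*{argmin}_{|\mathbf y-\mathbf F\mathbf x|\le\epsilon}E(\mathbf x), \tag{3}$$
with $\lambda>0$ or $\epsilon\ge0$.

### 2.3 The limit and how to reach it

Let $\mathbb D:=\{|q|<1/4\}$. We consider three cases. All their test images belong to $\mathcal C(A_0)$ for an absolute constant $A_0$.

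| Case | Models | Test image $f$ | Exponent $p$ |
|---|---|---|---|
| i) | all | shaded disk $16\lvert q\rvert^2\,\mathbb I_{\mathbb D}$ | $6/5$ |
| ii) | total variations | $\mathbb I_{\mathbb D}$ plus a faint ripple depending on $M,\Lambda,\kappa$ | $8/7$ |
| iii) | pairwise | $\mathbb I_{\mathbb D}$ | $1$ |

**Theorem 1.** *There are $c>0$ and $M_0$, depending only on $\Lambda$ and $\kappa$, such that the following holds in each case. Let $M\ge M_0$, $n\ge M^2$ and $\Delta\le cM^{-p}$. For every model of the given type, with probability at least $1-2e^{-M}$ there is an image $\mathbf x'\in[0,1]^N$ with*
$$\mathbf F\mathbf x'=\mathbf y,\qquad E(\mathbf x')<\min\{E(\mathbf x):\|\mathbf x-\mathbf s\|_2^2\le cM^{-p}\}.$$
*On this event every estimator (3) has $MSE>cM^{-p}$, for all $\lambda$ and $\epsilon$ simultaneously, with or without the constraint $\mathbf x\in[0,1]^N$.*

The function $\Phi$ may depend on $n$, $M$ and $f$. By a union bound, it may even be selected after seeing the data from a fixed list of $e^{M/2}$ candidates, with failure probability $2e^{-M/2}$.

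The *area model* is $\Lambda=\{e_1,e_2\}$ with $\Phi(g)=\sqrt{1+|g|^2}-1$. It satisfies (2) with $\kappa=1$.

**Theorem 2.** *For each $A$ there is $C$ such that the following holds. Let $f\in\mathcal C(A)$, $M\ge2$, $n\ge M^2$, and let $r>0$ satisfy*
$$C\Big(\frac{\log^2n}{M}\Big)^{6/5}\le r^2\le\frac1C,\qquad \Delta\le r^2 .$$
*With probability at least $1-2e^{-M/32}$, the penalized estimator (3) for the area model with $\lambda=r^{4/3}$ has $MSE\le Cr^2$.*

## 3 Why is there a limit? A scaling picture

This section is heuristic and is not used in the proofs.

Allow a mean square error of order $r^2$. An edge can then move by $r^2$. On the shaded disk, one can also lower the bright rim by $b$ over a width $b$, which costs $b^3$ in error. This saves a fraction $b=r^{2/3}$ of the energy of the edge.

The saving can be spent on bending the edge. A tilt by an angle $\theta$ costs a fraction $\theta^2$ of the energy. This remains true when the penalty has kinks, because a circle averages over all orientations. One can therefore afford bumps of height $r^2$ and slope $\theta=\sqrt b$, and there is room for $\sqrt b/r^2=r^{-5/3}$ of them. When these soft modes outnumber the measurements, they suffice to fit the data. This happens at $r^2\approx M^{-6/5}$.

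For a total variation, erasing a faint smooth ripple saves the larger amount $b=\sqrt r$. For a pairwise model, a moderate tilt costs nothing. This gives $r^{-7/4}$ and $r^{-2}$ soft modes respectively.

## 4 The lower bound: soft modes of an edge

In this section $c$ and $C$ denote positive constants depending only on $\Lambda$ and $\kappa$. The parameter $r$ is smaller than such a constant, $h:=r^2$, and $n\ge r^{-3}$.

### 4.1 From pixels to the continuum and back

For $g\in\mathbb R^2$ let $\phi(g):=\Phi((a\cdot g)_{a\in\Lambda})$. For Lipschitz $u$ let $\mathcal E(u):=\int\phi(\nabla u)$. The function $\Psi(t):=\max_{|g|\le t}\Phi(g)$ is convex and nondecreasing, and vanishes only at $0$. After enlarging $\kappa$ in terms of $\Lambda$, condition (2) and convexity give, for $0<t\le1$,
$$\Psi(|g|/\kappa)\le\phi(g)\le\Psi(\kappa|g|),\qquad
\phi((1-t)g+e)\le(1-t)\phi(g)+t\,\Psi(\kappa|e|/t). \tag{4}$$
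The same inequalities hold for $\Phi$.

**Lemma 3.** *There is a constant $C_0$ such that $Su:=(1-C_0r)\,\eta_h*u$ satisfies $\mathcal E(S\mathbf x)\le E(\mathbf x)$ for every image $\mathbf x$, and $E(PSu)\le\mathcal E(u)$ for every Lipschitz $u$.*

*Proof.* Let $u$ be an image or a Lipschitz function, and put $G=|Du|$ or $G=|\nabla u|$ accordingly. Let $\bar G(q)$ be the average of $G$ on the disk of radius $3h$ around $q$. In both cases, the total variation of $u$ on the disk of radius $2h$ around $q$ is at most $Ch^2\bar G(q)$. For images this uses $e_1,e_2\in\Lambda$.

Hence $U:=\eta_h*u$ has $|\nabla^2U|\le C\bar G(q)/h$ within distance $h$ of $q$. By Taylor's formula,
$$|DU-(a\cdot\nabla U)_a|\le C\bar G/(nh)\le Cr\bar G .$$
Apply (4) with $t=C_0r$ and $C_0=C\kappa^2$. This gives
$$\mathcal E(Su)\le(1-t)E(U)+t\!\int\!\Psi(\bar G/\kappa),\qquad E(Su)\le(1-t)\mathcal E(U)+t\!\int\!\Psi(\bar G/\kappa).$$

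By Jensen's inequality, convolution increases neither energy, and $\int\Psi(\bar G/\kappa)\le\int\Psi(G/\kappa)$. By (4), the last integral is at most $E(u)$ in the first case and $\mathcal E(u)$ in the second. Finally $P$ commutes with $D$, so it does not increase $E$. ∎

### 4.2 A cube of low-energy images

Let $C_1$ be a large constant, fixed below. In cases i), ii), iii) respectively, put
$$b:=C_1r^{2/3},\qquad b:=(C_1r)^{1/2},\qquad b:=0 .$$
The test image of case ii) is $f:=\mathbb I_{\mathbb D}+b^2\zeta(q)\sin^2(q_1/b)$. Here $0\le\zeta\le1$ is a fixed nonzero smooth function, supported in a small disk of the open square that is disjoint from $\overline{\mathbb D}$. The $C^2$ norm of the ripple is bounded by an absolute constant.

**Proposition 4.** *In each case, let $\|\mathbf x-\mathbf s\|_2\le r$. There are an image $\mathbf u$ and $K\ge cr^{-2/p}$ images $\mathbf w_k$ with disjoint supports such that*
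$$\|\mathbf u-\mathbf s\|_2\le Cr,\qquad\|\mathbf w_k\|_2\ge cr/\sqrt K,$$
*and every image $\mathbf u+\sum_k\alpha_k\mathbf w_k$ with $|\alpha_k|\le1$ lies in $[0,1]^N$ and has energy strictly less than $E_0:=E(\mathbf x)$.*

*Proof.* We use polar coordinates $(d,\vartheta)$ with $d:=|q|-1/4$.

**First step: the energy of the edge.** Let $v_1$ be $S\mathbf x$ truncated to $[0,1]$. Truncation increases neither $\mathcal E$ nor the distance to $f$. By Lemma 3 and (1),
$$\mathcal E(v_1)\le E_0,\qquad\|v_1-f\|_2\le Cr .$$
No constant in this step depends on $C_1$.

Let $H_0$ be a sufficiently large constant times $r^2$. By Cauchy-Schwarz,
$$\int_0^{2\pi}\!\!\int_0^{H_0}[v_1(-t,\vartheta)-v_1(t,\vartheta)]\,dt\,d\vartheta\ \ge\ 2\pi H_0(1-8H_0)-Cr\sqrt{H_0}\ \ge\ \pi H_0 .$$
Each bracket is at most the radial variation of $v_1$ over $[-H_0,H_0]$. Hence $\int_{|d|\le H_0}|\nabla v_1|\ge c$.

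This ring has area $\pi H_0$. Choose a small constant $c_0$, and put $G_0:=c_0/r^2$ and $L:=\Psi(2\kappa G_0)/G_0>0$. Jensen's inequality and (4) give
$$E_0\ \ge\ \int_{|d|\le H_0}\phi(\nabla v_1)\ \ge\ cL . \tag{5}$$
On the ball of radius $2G_0$ we have $0\le\phi\le LG_0$. By convexity,
$$\phi\text{ is }L\text{-Lipschitz on the ball of radius }G_0. \tag{6}$$
Together, (5) and (6) replace any growth assumption on $\Phi$.

**Second step: saving energy.** Let $f^\circ:=f$ in case i), and $f^\circ:=\mathbb I_{\mathbb D}$ otherwise. This function is radial, and $\|f-f^\circ\|_2\le C_1r$. We construct a Lipschitz function $v_2$ with
$$0\le v_2\le1,\qquad\|v_2-f^\circ\|_2\le Cr,\qquad\mathcal E(v_2)\le E_0-cLb. \tag{7}$$
In case iii), take $v_2=v_1$.

*Case i).* Let $\omega:=\big(1-40b^2/\min(|d|,2b)\big)_+$ for $d<0$, and $\omega:=0$ for $d\ge0$. Put
$$v_2:=\max\{(1-b)v_1,\ \min(v_1,\omega)\}.$$
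This operation is pointwise $1$-Lipschitz in $v_1$. Applied to $f$, it changes values by at most $b$, and only on $-5b<d<0$, because $f\le1+4d$ in $\mathbb D$. Thus $\|v_2-f\|_2\le Cr+Cb^{3/2}$.

Almost everywhere, $\nabla v_2$ equals $(1-b)\nabla v_1$, or $\nabla v_1$, or $\nabla\omega$ at a point where $v_2=\omega$. On $|d|\le H_0$ we have $\omega=0$ and $v_2=(1-b)v_1$. By (5), this saves at least $cLb$.

It remains to bound the cost at points where $v_2=\omega$ and $\nabla\omega\ne0$. There $v_1\le\omega+b$, $f\ge1-16b$ and $1-\omega\ge20b$. Hence $f-v_1\ge\frac3{20}(1-\omega)$, and
$$|\nabla\omega|=\frac{(1-\omega)^2}{40b^2}\le\frac{2(f-v_1)^2}{b^2}.$$
Also $|\nabla\omega|\le1/(40b^2)\le G_0$. By (6), the cost is at most $CLr^2/b^2=CLb/C_1^3$. Taking $C_1$ large proves (7).

*Case ii).* Now $\phi$ is subadditive and $cL|g|\le\phi(g)\le L|g|$. Fix a smooth $0\le\chi\le1$ equal to $1$ on the support of $\zeta$ and to $0$ on $\mathbb D$. Put $v_2:=(1-\chi)v_1$, so that $v_2-f^\circ=(1-\chi)(v_1-f)$. Since $f=0$ wherever $\nabla\chi\neq0$,
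$$\mathcal E(v_2)\le E_0-cL\int\chi|\nabla v_1|+CLr .$$
Integrating the contribution of $v_1-f$ by parts,
$$\int\chi|\nabla v_1|\ \ge\ \int\zeta\sin(2q_1/b)\,\partial_1v_1\ \ge\ b\int\zeta^2\sin^2(2q_1/b)-Cb^2-Cr/b .$$
As $r/b=b/C_1$, this is at least $cb$ for large $C_1$. Since $r/b\to0$ as $r\to0$, (7) follows.

From now on $C_1$ is fixed.

**Third step: averaging along the edge.** Let $T_\sigma$ rotate each circle $|q|=\rho$ by the angle $\sigma\chi_0(\rho)$, where $\chi_0$ is smooth, equal to $1$ for $\rho\le1/3$ and to $0$ for $\rho\ge0.45$. This map preserves area and $f^\circ$, and its Jacobian matrix is $I+O(\sigma)$.

For $0\le\sigma\le r$, we thus have $\nabla(v_2\circ T_\sigma)=g+e$ with $g=(\nabla v_2)\circ T_\sigma$ and $|e|\le Cr|g|$. With $t:=C\kappa^2r$, (4) gives $\phi((1-t)(g+e))\le\phi(g)$. Therefore
$$v:=\frac{1-t}r\int_0^rv_2\circ T_\sigma\,d\sigma$$
also satisfies (7). In addition,
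$$|\partial_\vartheta v|\le1/r\quad\text{for }|q|\le1/3. \tag{8}$$

**Fourth step: the bumps.** Let $C_2$ be a large constant. By averaging over $H\in[C_2r^2,2C_2r^2]$, choose $H$ such that
$$\sum_{d\in\{\pm H,\pm H/2\}}\int_0^{2\pi}|v-f^\circ|^2(d,\vartheta)\,d\vartheta\le C/C_2,$$
with $C$ independent of $C_2$. Define the drops
$$J(\vartheta):=v(-H,\vartheta)-v(H,\vartheta),\qquad J_1(\vartheta):=v(-H/2,\vartheta)-v(H/2,\vartheta).$$
Both lie in $[-1,1]$. For large $C_2$, Chebyshev's inequality shows that both are at least $0.95$ outside a set of angles of measure $1$. We also take $C_2$ large enough that $G_0H\ge3$. Constants may now depend on $C_2$.

Let $\theta\in[\sqrt r,1]$, to be chosen. Cut the circle into $K_0:=\lfloor\theta/H\rfloor$ arcs of angle $\ell=2\pi/K_0$. Call an arc *good* if $J,J_1\ge0.9$ on all of it. By (8), the drops vary by at most $2\ell/r=O(\sqrt r)$ on an arc. So at least $3K_0/4$ arcs are good.

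In case iii) we further require $|a\cdot\nu|\ge c_1|a|$ on the arc for all $a\in\Lambda$, where $\nu(\vartheta)$ is the inward unit normal. For a small constant $c_1$, at least $K_0/2$ arcs remain good.

Let $u$ equal $v$ outside the ring $|d|\le H$, and interpolate linearly in $d$ inside it. For each good arc, let $\psi_k(\vartheta)$ be the tent function of height $0.1$ supported on its middle half. Put
$$w_k:=\psi_k(\vartheta)\,(1-|d|/H)_+,\qquad w:=\sum_kw_k,\qquad\psi:=\sum_k\psi_k .$$
Then $\|u-f\|_2\le Cr$, and $\|w_k\|_2^2$ is of order $\ell H$. For $|\alpha_k|\le1$, the function $u+\sum\alpha_kw_k$ is monotone on every radial segment of the ring, so it takes values in $[0,1]$.

**Fifth step: the cost of the bumps.** By (6), $\varphi(g):=H\phi(g/H)$ is $L$-Lipschitz on the ball of radius $3$. With $\tau(\vartheta)$ the unit tangent, define
$$m_\vartheta(s,\gamma):=\frac14\sum_{\pm,\pm}\varphi\big((J/2\pm s)\nu\pm\gamma\tau\big).$$
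This function is convex and even in each of $s$ and $\gamma$. It is therefore nondecreasing in $|s|$ and in $|\gamma|$.

We first bound the energy of $v$ from below. On each radial segment, apply Jensen's inequality separately on $|d|\le H/2$ and on $H/2<|d|\le H$. By (8), the two averages of $H\nabla v$ are $J_1\nu+O(r)$ and $(J-J_1)\nu+O(r)$. The polar Jacobian is $1/4+O(H)$, so
$$\int_{|d|\le H}\phi(\nabla v)\ \ge\ \frac12\int_0^{2\pi}m_\vartheta(J_1-J/2,0)\,d\vartheta-CLr .$$
The integrand is at least $m_\vartheta(0.2,0)$ on good arcs, and at least $m_\vartheta(0,0)$ elsewhere.

Next, inside the ring,
$$H\nabla(u\pm w)=\big(J/2\pm\operatorname{sign}(d)\psi\big)\nu\pm\gamma\tau+O(r),$$
where $\gamma:=4H\psi'(\vartheta)(1-|d|/H)$ is even in $d$ and $|\gamma|\le\theta$. Averaging $\varphi$ over the sign $\pm$ and over $d\mapsto-d$ produces $m_\vartheta(\psi,\gamma)+O(Lr)$. Off the good arcs, $\psi=\gamma=0$. Subtracting the previous bound gives
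$$\frac{\mathcal E(u+w)+\mathcal E(u-w)}2\le\mathcal E(v)+CLr+\frac I2,\qquad I:=\int_{\rm good}[m_\vartheta(0.1,\theta)-m_\vartheta(0.2,0)]\,d\vartheta. \tag{9}$$

*For every model, $I\le CL\theta^2$.* By monotonicity, the integrand is at most $m_\vartheta(s,\theta)-m_\vartheta(s,0)$ for every $s\in[0.1,0.2]$. On good arcs $J/2\pm s\in[1/4,1]$. Averaging over $s$ gives
$$I\le C\int_{1/4}^1\!\int_0^{2\pi}\big[\varphi(t\nu+\theta\tau)+\varphi(t\nu-\theta\tau)-2\varphi(t\nu)\big]\,d\vartheta\,dt .$$
We could enlarge the domain because the bracket is nonnegative. As $\vartheta$ varies, $t\nu\pm\theta\tau$ runs uniformly over the circle of radius $\sqrt{t^2+\theta^2}$. The inner integral therefore equals
$$2\int_0^{2\pi}\big[\varphi(\sqrt{t^2+\theta^2}\,\nu)-\varphi(t\nu)\big]\,d\vartheta\le CL\theta^2 .$$
In cases i) and ii), take $\theta=c\sqrt b$ with $c$ small enough that the saving in (7) pays for $I$.

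*For pairwise models and $\theta=c_1/10$, $I\le0$.* Here $\varphi(g)=\sum_a\varphi_a(a\cdot g)$ with each $\varphi_a$ convex. On a good arc, the four arguments of $\varphi_a$ in $m_\vartheta(0.1,\theta)$ are
$$(a\cdot\nu)(J/2\pm0.1\pm\theta_a),\qquad \theta_a:=\theta\,\frac{a\cdot\tau}{a\cdot\nu},\qquad|\theta_a|\le0.1 .$$
They form two symmetric pairs lying between the points $(a\cdot\nu)(J/2\pm0.2)$. Convexity gives $m_\vartheta(0.1,\theta)\le m_\vartheta(0.2,0)$.

In all cases, (5) and (7) now bound the left side of (9) by $(1+Cr)E_0$. The number $K_0$ is of order $r^{-5/3}$, $r^{-7/4}$ and $r^{-2}$ respectively, that is, $r^{-2/p}$.

**Last step: the cube.** The supports of the $w_k$ are disjoint. So $\mathcal E(u+\sum\alpha_kw_k)$ is a sum of convex functions of the individual $\alpha_k$. Bounding each by its chord on $[-1,1]$ gives numbers $\mu_k$ such that
$$\mathcal E\Big(u+\sum_k\alpha_kw_k\Big)\le(1+Cr)E_0+\sum_k\mu_k\alpha_k\qquad\text{for }|\alpha_k|\le1 .$$

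Group the indices in pairs, discarding one if necessary. For each pair $(k,k')$, choose $\beta,\beta'$ with $\max(|\beta|,|\beta'|)=1$ and $\beta\mu_k+\beta'\mu_{k'}=0$. Replace the pair by the single function $\beta w_k+\beta'w_{k'}$. We obtain $K\ge K_0/5$ functions, and the linear term vanishes on the cube that they generate.

Apply $(1-C'r)PS$ to $u$ and to these functions, where $(1-C'r)(1+Cr)<1$. Call the results $\mathbf u$ and $\mathbf w_k$. By Lemma 3 and $E_0>0$, the whole cube has energy less than $E_0$. It still lies in $[0,1]^N$, and (1) gives $\|\mathbf u-\mathbf s\|_2\le Cr$.

The supports of the bumps are at least $0.4H$ apart, and $PS$ enlarges them by at most $2h$. Also $\|P(\eta_h*w_k)-w_k\|_2\le2h\|\nabla w_k\|_2$, which is at most an absolute constant times $\|w_k\|_2/C_2$. For large $C_2$, the $\mathbf w_k$ thus have disjoint supports and $\|\mathbf w_k\|_2^2\ge c\ell H\ge cr^2/K$. ∎

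### 4.3 The cube fits the measurements

*Proof of Theorem 1.* Let $r^2:=c_*M^{-p}$ with $c_*$ small. Since $3p/2<2$, we have $n\ge M^2\ge r^{-3}$ for large $M$. Apply Proposition 4 to a minimizer of $E$ on the ball $\|\mathbf x-\mathbf s\|_2\le r$. The resulting cube does not depend on $\mathbf F$. Moreover $K/M\ge c\,c_*^{-1/p}$, which is as large as we wish.

The vectors $\mathbf g_k:=\mathbf F\mathbf w_k/\|\mathbf w_k\|_2$ are independent standard Gaussians in $\mathbb R^M$. Let
$$X:=\sup_{|e|=1}\Big(K\sqrt{2/\pi}-\sum_k|\mathbf g_k\cdot e|\Big).$$
Symmetrization and contraction [14] give $\mathbb EX\le2\sqrt{KM}$. The variable $X$ is a $\sqrt K$-Lipschitz function of the $\mathbf g_k$. By Gaussian concentration, $X\le(2+\sqrt2)\sqrt{KM}$ with probability at least $1-e^{-M}$.

For $K\ge200M$, this implies $\sum_k|\mathbf g_k\cdot e|\ge K/2$ for every unit vector $e$. This sum is the support function of $\{\sum\alpha_k\mathbf g_k:|\alpha_k|\le1\}$. Consequently $\{\mathbf F\sum\alpha_k\mathbf w_k:|\alpha_k|\le1\}$ contains the centered ball of radius $cr\sqrt K$.

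On the other hand, with probability at least $1-e^{-M}$,
$$|\mathbf y-\mathbf F\mathbf u|\le3\sqrt M\,\|\mathbf s-\mathbf u\|_2+\sqrt{M\Delta}\le Cr\sqrt M .$$
For small $c_*$, some point $\mathbf x'$ of the cube therefore satisfies $\mathbf F\mathbf x'=\mathbf y$. It has zero residual and lower energy than every image within distance $r$ of $\mathbf s$. None of those images can solve (3). ∎

## 5 Reaching the limit with the area penalty

Constants now depend only on $A$, and $D=(D_{e_1},D_{e_2})$. Put
$$h:=r^2,\qquad b:=r^{2/3},\qquad\delta:=r^{1/3}.$$
The assumptions of Theorem 2 give $n\ge r^{-8/3}$, that is, $1/(nh)\le b$.

Let $\mathcal A(\mathbf x):=1+E(\mathbf x)=\int\sqrt{1+|D\mathbf x|^2}$. For a vector field $z$ constant on pixels with $|z|\le1$, define the *defect*
$$B(\mathbf x):=\int\beta(D\mathbf x,z),\qquad\beta(g,z):=\sqrt{1+|g|^2}-z\cdot g-\sqrt{1-|z|^2}\ \ge0 .$$
A small defect forces the gradient of $\mathbf x$ to be nearly parallel to $z$.

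### 5.1 A calibrating field for cartoon images

**Lemma 5.** *There are an image $\bar{\mathbf x}$ and a field $z$ as above such that*
$$\|\bar{\mathbf x}-\mathbf s\|_2\le Cr,\qquad\mathcal A(\bar{\mathbf x})\le C,\qquad B(\bar{\mathbf x})\le Cb,\qquad\|Dz\|_2\le Cb/r .$$

*Proof.* The gradient of $f$ is the sum of the function $g:=\nabla f_0+\mathbb I_\Omega\nabla f_1$ and of the measure $f_1\nu\,d\sigma$. Here $\nu:=\nabla d_\Omega$ and $\sigma$ is arclength on $\partial\Omega$. Write $[t]$ for the truncation of $t$ to $[-1,1]$, and put
$$Z:=\chi\,[f_1/b]\,\nu+(1-\chi)\frac g{\sqrt{1+|g|^2}},\qquad\chi:=(1-|d_\Omega|/b)_+ .$$
This field is continuous and $|Z|\le1$. Its gradient is $O(1/b)$ on $|d_\Omega|\le b$ and $O(1)$ elsewhere. Hence $z:=PZ$ has $\|Dz\|_2\le Cb^{-1/2}=Cb/r$.

Let $U:=\eta_h*f$ and $\bar{\mathbf x}:=PU$. The first bound is (1). We have $\|\nabla U\|_1\le C$ and
$$\|D\bar{\mathbf x}-\nabla U\|_1\le\frac Cn\|\nabla^2U\|_1\le\frac C{nh}\le Cb .$$
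This bounds $\mathcal A(\bar{\mathbf x})$. As $\beta$ is $2$-Lipschitz in its first argument, it remains to show $\int\beta(\nabla U,z)\le Cb$.

Where $|d_\Omega|>2b$, we have $\nabla U=g+O(h)$ and $z=Z+O(1/n)$. There $\beta(g,Z)=0$, and $|z|,|Z|\le1-c$. This region contributes $O(h)$.

On the layer $|d_\Omega|\le2b$, use $\beta(g',z)\le1+|g'|-z\cdot g'$ and the subadditivity of $g'\mapsto|g'|-z\cdot g'$. The layer contributes at most
$$Cb+\iint\eta_h(q-q')\big(|f_1(q')|-f_1(q')\,z(q)\cdot\nu(q')\big)\,d\sigma(q')\,dq .$$
In this integral, $z(q)\cdot\nu(q')=[f_1(q')/b]+O(h/b)$. Since $|t|-t[t/b]\le b$ and $h/b\le b$, the integral is $O(b)$. ∎

### 5.2 White noise against a nearly aligned gradient

Let $\mathbf W$ be an image with i.i.d. $\mathcal N(0,N)$ pixels. Then $\mathbf v\mapsto\langle\mathbf W,\mathbf v\rangle$ is distributed as a row of $\mathbf F$.

**Lemma 6.** *There is a random variable $\Gamma$ with $\mathbb E\Gamma\le C\delta^{-1/2}\log n$ such that, for all images $\mathbf x=\bar{\mathbf x}+\mathbf v$,*
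$$|\langle\mathbf W,\mathbf v\rangle|\le\Gamma\Big[\delta\big(\mathcal A(\mathbf x)+\mathcal A(\bar{\mathbf x})\big)+\frac{B(\mathbf x)+B(\bar{\mathbf x})+\|Dz\|_2\|\mathbf v\|_2}\delta+\|\mathbf v\|_2\Big].$$

*Proof.* **A fixed direction.** Let $\tau$ be a unit vector, $T:=\tau\cdot D$, and $\mathbf V:=(T^*T+\delta^2D^*D+I)^{-1}\mathbf W$. Then
$$\langle\mathbf W,\mathbf v\rangle=\langle T\mathbf V,T\mathbf v\rangle+\langle\delta D\mathbf V,\delta D\mathbf v\rangle+\langle\mathbf V,\mathbf v\rangle .$$
Let $\Gamma_\tau$ be the largest pixel value of $|T\mathbf V|$, $\delta|D\mathbf V|$ and $|\mathbf V|$. For every image $\mathbf v$,
$$|\langle\mathbf W,\mathbf v\rangle|\le\Gamma_\tau\big(\|\tau\cdot D\mathbf v\|_1+\delta\|D\mathbf v\|_1+\|\mathbf v\|_1\big). \tag{10}$$

The Fourier symbol of $D_{e_j}$ is $d_j=n(e^{2\pi ik_j/n}-1)$, and that of $T$ is $a=\tau_1d_1+\tau_2d_2$. Each pixel value of $T\mathbf V$, $\delta D_{e_j}\mathbf V$ and $\mathbf V$ is a centered Gaussian of variance at most
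$$\Sigma:=\sum_{k\in(\mathbb Z/n\mathbb Z)^2}\frac1{|a|^2+\delta^2(|d_1|^2+|d_2|^2)+1}.$$

By symmetry, assume $|\tau_1|\ge1/\sqrt2$. Fix $k_2$ with $|k_2|\le n/2$, so that $|d_2|\ge4|k_2|$. Let $k_1^*$ minimize $|a(\cdot,k_2)|$. If $k_1$ is at cyclic distance $j$ from $k_1^*$, then
$$2|a(k_1,k_2)|\ge|a(k_1,k_2)-a(k_1^*,k_2)|\ge4|\tau_1|\,j\ge2j .$$
Therefore
$$\Sigma\le\sum_{|k_2|\le n/2}\ \sum_{j\in\mathbb Z}\frac1{j^2+\delta^2k_2^2+1}\le\sum_{|k_2|\le n/2}\frac C{1+\delta|k_2|}\le\frac{C\log n}\delta .$$
By the Gaussian maximal inequality, the maximum of $\Gamma_\tau$ over any $O(n)$ fixed directions has mean at most $C\delta^{-1/2}\log n$.

**Gluing the directions.** Take products of tent functions on the grid $\delta\mathbb Z^2$. This gives a partition of unity $(\chi_j)$ on the unit disk, with $O(\delta^{-2})=O(n)$ members, such that
$$\sum_j|\chi_j(z)-\chi_j(z')|\le C|z-z'|/\delta .$$
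Choose a unit vector $\tau_j$ orthogonal to the center of $\chi_j$. Then $|\tau_j\cdot z|\le2\delta$ whenever $\chi_j(z)>0$.

Apply (10) to $\chi_j(z)\mathbf v$ with direction $\tau_j$, and sum over $j$. The product rule $D_e(\chi\mathbf v)=\chi D_e\mathbf v+\mathbf v(\cdot+e/n)D_e\chi$ and Cauchy-Schwarz give
$$|\langle\mathbf W,\mathbf v\rangle|\le C\max_j\Gamma_{\tau_j}\Big[\sum_j\int\chi_j(z)|\tau_j\cdot D\mathbf v|+\delta\|D\mathbf v\|_1+\frac{\|Dz\|_2\|\mathbf v\|_2}\delta+\|\mathbf v\|_2\Big].$$

Finally, for $g\in\mathbb R^2$, let $\tilde g:=(g,1)$ and $\tilde z:=(z,\sqrt{1-|z|^2})$ in $\mathbb R^3$. Since $\tilde z$ is a unit vector, $\big|\tilde g-|\tilde g|\tilde z\big|^2=2|\tilde g|\beta(g,z)$. Where $\chi_j(z)>0$, this yields
$$|\tau_j\cdot g|\le2\delta|\tilde g|+\sqrt{2|\tilde g|\beta(g,z)}\le3\delta|\tilde g|+\beta(g,z)/\delta .$$
Apply this to $g=D\mathbf x$ and $g=D\bar{\mathbf x}$, and use $\|D\mathbf v\|_1\le\mathcal A(\mathbf x)+\mathcal A(\bar{\mathbf x})$. ∎

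### 5.3 The reconstruction error

We use Gordon's theorem [15] in the following form. If $\mathcal V$ is a fixed compact set of images of norm $\rho$, then with probability at least $1-e^{-t^2/2}$,
$$\min_{\mathbf v\in\mathcal V}|\mathbf F\mathbf v|\ \ge\ \rho\,(\sqrt{M-1}-t)-\mathbb E\max_{\mathbf v\in\mathcal V}\langle\mathbf W,\mathbf v\rangle. \tag{11}$$

*Proof of Theorem 2.* By Lemma 5, with probability at least $1-e^{-M}$ we have $|\mathbf y-\mathbf F\bar{\mathbf x}|^2\le C_3Mr^2$ for a constant $C_3$. Let $R\ge1$ be a large constant, on which no other constant will depend. Define
$$\mathcal V:=\{\mathbf v:\ \|\mathbf v\|_2=Rr,\ \ \mathcal A(\bar{\mathbf x}+\mathbf v)\le\mathcal A(\bar{\mathbf x})+C_3b\}.$$

For $\mathbf x=\bar{\mathbf x}+\mathbf v$ with $\mathbf v\in\mathcal V$,
$$B(\mathbf x)-B(\bar{\mathbf x})=\mathcal A(\mathbf x)-\mathcal A(\bar{\mathbf x})-\langle z,D\mathbf v\rangle .$$
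Summation by parts and Lemma 5 give $|\langle z,D\mathbf v\rangle|\le CRb$. As $B\ge0$, we obtain
$$B(\mathbf x)\le CRb,\qquad\mathcal A(\mathbf x)-\mathcal A(\bar{\mathbf x})\ge-CRb. \tag{12}$$

Since $b=\delta^2$, the bracket in Lemma 6 is at most $CR\delta$ on $\mathcal V$. Thus
$$\mathbb E\max_{\mathcal V}\langle\mathbf W,\mathbf v\rangle\le CR\,r^{1/6}\log n\le Rr\sqrt M/8 .$$
The last inequality is the assumed lower bound on $r$. By (11) with $t=\sqrt M/4$, with probability at least $1-e^{-M/32}$,
$$|\mathbf F\mathbf v|\ge Rr\sqrt M/4\qquad\text{for all }\mathbf v\in\mathcal V. \tag{13}$$

Suppose that both events hold and that $\|\hat{\mathbf x}-\bar{\mathbf x}\|_2\ge Rr$. Let $\mathbf x=\bar{\mathbf x}+\mathbf v$ be the point of the segment $[\bar{\mathbf x},\hat{\mathbf x}]$ with $\|\mathbf v\|_2=Rr$. The objective in (3) is convex, so its value at $\mathbf x$ is at most its value at $\bar{\mathbf x}$:
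$$\tfrac1M|\mathbf y-\mathbf F\mathbf x|^2+\lambda\big(\mathcal A(\mathbf x)-\mathcal A(\bar{\mathbf x})\big)\le C_3r^2 .$$

Because $\lambda b=r^2$, this shows that $\mathbf v\in\mathcal V$. Combined with (12), it also gives $|\mathbf y-\mathbf F\mathbf x|^2\le CRMr^2$. Hence $|\mathbf F\mathbf v|\le C\sqrt R\,r\sqrt M$, which contradicts (13) for large $R$. We conclude that $\|\hat{\mathbf x}-\mathbf s\|_2\le(R+C)r$. ∎

## 6 Concluding remarks and open questions

For convex models satisfying (2), with Gaussian measurements at high resolution and low noise, the limit suggested in [1] exists, and its exponent on cartoon images is $6/5$. It comes from the edges. A convex energy gains by lowering their contrast, and this gain pays for more soft modes than the measurements can determine.

Neither a larger fixed stencil nor a positivity constraint removes the limit. For pair interactions, no fixed number of neighbors improves the exponent $1$ that anisotropic TV already attains [4]. On the other hand, smoothing isotropic TV near zero gradient improves its worst-case error by a power of $M$.

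The experiments of [1] differ from our setting. They use Hadamard operators with $M$ proportional to $N$, and the message-passing algorithm approximates a posterior mean under a non-convex prior. Our theorems therefore do not by themselves account for the numerical coincidence observed there. It would be interesting to extend the lower bound to the Gauss-Bernoulli prior, to posterior means and to high noise. The correct power of $\log n$ in Theorem 2 also remains open.
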